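# Interpolating Spline Density Estimates with Knots Chosen by the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density on $[0,1]$ is estimated by the derivative of a spline of odd degree $d\ge 3$ which interpolates the sample c.d.f. at its knots. We give a rule for selecting the knots from the order statistics. Suppose that the $m$th derivative of the density lies in a ball of $\mathcal L_p$, with $\beta=m-1/p>0$. When the rule and the degree are matched to $\beta$, the mean square error is $O(n^{-2\beta/(2\beta+1)})$ uniformly in the point, with no lower bound on the density. A version which also selects the degree, up to a preassigned $\bar d$, needs no knowledge of the ball and attains the minimax sup-norm rate for all $\beta\le\bar d$.

If additional knots are allowed where observations are sparse, the estimate satisfies a pointwise oracle inequality, with a logarithmic factor, for every density. For cubic splines and bounded densities these knots can be omitted, at the cost of a factor $\sup f/f(x)$.

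We also settle Wahba's conjecture on the degree required. When $d<\beta$, no choice of knots gives the optimal rate uniformly in the point. But at one prescribed interior point, where the density is bounded below, cubic splines give it for every $m$.

## 1. Introduction and Summary

This paper concerns the choice of knots for density estimates of histospline type [1]. In Wahba's variable knot method [20] (see also [23]), a cubic spline interpolates the sample c.d.f. at every $k_n$th order statistic and is then differentiated. We keep the interpolating spline, allow any odd degree $d\ge3$, and let the sample decide which order statistics to use.

For an integer $m\ge1$, $1\le p\le\infty$ and $M>0$, let $W_p^{(m)}(M)$ be the set of densities $f$ on $[0,1]$ with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le M$. Put

$$\beta=m-1/p,\qquad \phi=2\beta/(2\beta+1),$$

and assume $\beta>0$. The bound of interest is

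$$\sup_{f\in W_p^{(m)}(M)}E\big(\hat f_n(x)-f(x)\big)^2\le D\,n^{-\phi}. \tag{1.1}$$

The exponent cannot be increased, and kernel estimates attain it [21]. So do cubic histosplines with equally spaced knots, for $m\le3$ and certain $p$ [22].

The main theorem of [20] gives this rate for order statistic knots in three cases: $m=1$, $p=2$; $m=2$, $1<p\le2$; and $m=3$, $1\le p\le2$. It requires $f\ge\lambda>0$, near $x$ when $m=1$ and on all of $[0,1]$ otherwise. The smoothness must be global, and it must be known in order to choose $k_n$.

Adaptation to unknown smoothness has since been achieved by kernel methods [14], [9], by wavelet thresholding [6], and by spline and Haar projections [8], [7]. In particular, [9] proves a pointwise oracle inequality for kernel estimates. Histograms and discontinuous piecewise polynomials on data-chosen partitions are studied in [5], [15] and [10]. These results do not cover a smooth interpolating spline. Its value at one point depends on all the knots, and its derivative can be unstable on an irregular mesh.

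We construct two estimates. The interior knots of $\hat f_n$ are always order statistics. The companion $\tilde f_n$ has additional knots where no suitable observation is available. The results are as follows.

1. **Spatial adaptation (Theorem 1).** For every density, with high probability and at all $x$ simultaneously, the error of $\tilde f_n(x)$ is bounded by the best balance between local polynomial approximation error and a noise term containing $\log n$. For $d=3$ and $f\le\Lambda$, the same holds for $\hat f_n(x)$ with the factor $\Lambda/f(x)$.

2. **All $m$ and $p$, without positivity (Theorem 2).** Let $d$ be the least odd integer $\ge\max(3,\beta)$, and match the one tuning parameter to $\beta$. Then $\hat f_n$ satisfies (1.1), uniformly in $x\in[0,1]$.

3. **Unknown $m,p,M$ (Corollary).** With the degree selected from $3,5,\dots,\bar d$, a single spline with order statistic knots attains the optimal rate $(\log n/n)^\phi$ in squared sup norm for all $\beta\le\bar d$.

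These rates are familiar for other estimates. What is new, to our knowledge, is that interpolating splines attain them adaptively.

Two questions raised in [20] can also be answered. The first is whether variable knots have a theoretical advantage over equally spaced ones. They do: for $m\ge2$ and $p<2$, our estimate, with the degree in item 2, has a worst-case integrated mean square error smaller by a power of $n$ than that of any histospline with fixed knots.

The second is the conjecture that degree five or more is necessary and sufficient for (1.1) when $m>3$. If (1.1) is to hold uniformly in $x$, then splines of degree at most $d$ (odd, $\ge3$) suffice exactly when $m-1/p\le d$ (Theorems 2 and 3). If the knots may depend on a prescribed interior point $x$, and $f(x)\ge\lambda$, then necessity fails: cubic splines attain the rate for every $m$ (Theorem 4).

Our constants are not optimized. For a fixed $d\ge5$ and $\beta<d-2$, we prove rates for $\hat f_n$ only when $f$ is bounded below. This restriction does not apply to $\tilde f_n$.

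Section 2 defines the estimates, Section 3 bounds their errors, and Section 4 treats the degree.

## 2. Definition of the Estimates

Let $F_n$ be the sample c.d.f. of $n$ independent observations from $f$, and let $F$ be the true c.d.f. (The factor $n/(n+1)$ used in [20] is omitted.) Intervals are closed, nondegenerate and contained in $[0,1]$. For $J=[a,b]$ write

$$P(J)=F(b)-F(a),\qquad P_n(J)=F_n(b)-F_n(a),\qquad \|g\|_J=\sup_J|g|.$$

Let $J(x,h)=[x-h,x+h]\cap[0,1]$, so that $h\le|J(x,h)|\le2h$ for $h\le1$. Let $\Pi_k$ denote the polynomials of degree at most $k$.

Fix $d=2r-1\ge3$. Given knots $0=t_0<\dots<t_N=1$, a spline of degree $d$ is a $C^{d-1}$ function which belongs to $\Pi_d$ on each cell $I_j=[t_j,t_{j+1}]$. Put $\Delta_j=|I_j|$. Exactly one such spline has given values at the knots and given derivatives of orders $1,\dots,r-1$ at $0$ and $1$. It minimizes $\int (G^{(r)})^2$ under these constraints. If the data come from a function $V$, it is called the complete interpolant of $V$.

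Put

$$\varepsilon=\frac{32\,r\log n}{n},\qquad \hat\sigma(J)=\sqrt{\varepsilon P_n(J)}+\varepsilon .$$

We take $n$ large enough that $\varepsilon\le1$. The tuning parameter is a number $h_0\in[\varepsilon,1]$. The choice $h_0=1$ gives the adaptive estimates.

**The local scale.** Call an interval $K$ *accepted* if some $q\in\Pi_{d-1}$ satisfies

$$\Big|P_n(J)-\int_Jq\Big|\le2\hat\sigma(J)\quad\text{for all intervals }J\subset K. \tag{2.1}$$

Define

$$H(x)=\sup\{h\le h_0:\ J(x,h)\text{ is accepted}\},\qquad \underline H=\min_xH(x).$$

Subintervals of accepted intervals are accepted, so $|H(x)-H(y)|\le|x-y|$. An interval with $P_n(K)\le4\varepsilon$ is accepted with $q=0$. Hence $\underline H>0$ when the observations are distinct, as we assume.

Multiscale constraints like (2.1) appear in [5] and [15]. Taking the largest acceptable window is Lepski's principle; see [14].

**The knots.** Let $\eta\le1/(20d)$ be a positive constant depending only on $d$, fixed in (3.7) below. Put

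$$\Phi(x)=\int_0^x\frac{du}{H(u)},\qquad N=\lceil\Phi(1)/\eta\rceil,\qquad \eta'=\Phi(1)/N .$$

Since $\Phi(1)\ge1$, we have $\eta/2\le\eta'\le\eta$ and $N\ge20d$. For $0<j<N$ let

$$B_j=\{t:\ |\Phi(t)-j\eta'|\le\eta'/4\}.$$

If $B_j$ contains an observation, let $t_j$ be the smallest one. Otherwise put $t_j=\Phi^{-1}(j\eta')$ and call this knot *auxiliary*.

**The splines.** For a function $Y$, let $S[Y]$ be the spline of degree $d$ which interpolates $Y$ at $t_0,\dots,t_N$, with the following end conditions. Its derivatives of orders $1,\dots,r-1$ at $0$ are those of the polynomial in $\Pi_d$ interpolating $Y$ at the first $d+1$ knots. At $1$ the last $d+1$ knots are used. The map $Y\mapsto S[Y]$ is linear and reproduces $\Pi_d$.

Let $\tilde F_n=S[F_n]$. Delete the auxiliary knots, and let $\hat F_n$ be the complete interpolant of $\tilde F_n$ on the remaining ones. The estimates are

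$$\tilde f_n=\tilde F_n',\qquad \hat f_n=\hat F_n'. \tag{2.2}$$

Thus $\hat F_n$ is, as in [20], the smoothest function which has estimated end derivatives and interpolates $F_n$ at $0$, $1$ and a subset of the order statistics.

## 3. Bounds for the Error

Until Theorem 2, the positive constants $C,c$ depend only on $d$, unless a subscript shows otherwise. The constants $\theta,\gamma,C_1$ are determined before $\eta$ is chosen.

We use three standard inequalities for $q\in\Pi_{d-1}$ and intervals $B\subset K$:

$$\|q\|_K\le C\Big(\frac{|K|}{|B|}\Big)^{d-1}\|q\|_B,\qquad \|q'\|_B\le \frac{C\|q\|_B}{|B|},\qquad \|q\|_B\le\frac C{|B|}\sup_{J\subset B}\Big|\int_Jq\Big|. \tag{3.1}$$

Since $|H'|\le1$ and $\Phi'=1/H$, the condition $|\Phi(x)-\Phi(y)|\le s$ implies

$$e^{-s}\le H(y)/H(x)\le e^s,\qquad |x-y|\le(e^s-1)H(x). \tag{3.2}$$

The increment of $\Phi$ over a cell lies between $\eta/4$ and $2\eta$. For $x\in I_i$ and $y\in I_j$, the construction and (3.2) give

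$$|\Phi(x)-\Phi(y)|\le\eta(|i-j|+2),\qquad cH(x)\le\Delta_i\le CH(x),\qquad \Delta_j/\Delta_i\le Ce^{\eta|i-j|}. \tag{3.3}$$

Lemmas 1 to 4 are deterministic. The first rests on a result of Passenbrunner and Shadrin [17, Lemma 2.1], which in turn uses Shadrin's theorem [18]. For arbitrary knots, the orthogonal projection $\mathsf P$ onto the $C^{r-2}$ splines of degree $r-1$ has a kernel satisfying

$$|\mathcal K(y,z)|\le C\theta^{|j-k|}/|\operatorname{conv}(I_j\cup I_k)|,\qquad y\in I_j,\ z\in I_k, \tag{3.4}$$

where $C$ and $\theta\in(0,1)$ depend only on $r$. Put $\gamma=\theta^{1/2}$. Part i) below is a local form of a bound of Volkov [19], and decay estimates like ii) go back to de Boor [2].

**Lemma 1.**

i) Let the knots be arbitrary, let $V^{(r-1)}$ be Lipschitz, and let $S$ be the complete interpolant of $V$. For $x\in I_i$,
$$|S^{(r-1)}(x)|\le C\sum_j\theta^{|i-j|}\|V^{(r-1)}\|_{I_j}.$$

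ii) Let the knots be those of Section 2, with $e^{(r-1)\eta}\le1/\gamma$. For any $Y$ and $x\in I_i$,
$$|S[Y]'(x)|\le\frac C{H(x)}\sum_j\gamma^{|i-j|}\delta_j,\qquad \delta_j=|Y(t_{j+1})-Y(t_j)|.$$

Proof: i) Integration by parts shows that $S^{(r)}=\mathsf PV^{(r)}$. Put $g=V^{(r-1)}$ and $w=\mathsf P1_{[0,x]}$. Then

$$S^{(r-1)}(x)=g(0)+\int_0^1g'w=g(0)(1-w(0))+g(1)w(1)-\int_0^1gw'.$$

By (3.4), $\|w\|_{I_j}\le C\theta^{j-i}$ for $j\ge i$. Since $1-w=\mathsf P1_{[x,1]}$, also $\|1-w\|_{I_j}\le C\theta^{i-j}$ for $j\le i$. By (3.1), $\int_{I_j}|w'|\le C\theta^{|i-j|}$ for all $j$. This proves i).

ii) Suppose that $L$ is the Lagrange interpolant of $Y$ at no more than $d+1$ consecutive knots, spanning an interval $U$. The cells in $U$ have comparable lengths, so

$$\|L^{(k)}\|_U\le C|U|^{-k}\sum_{I_j\subset U}\delta_j,\qquad k\ge1. \tag{3.5}$$

Let $V$ be the piecewise Hermite polynomial of degree $d$ with the values of $Y$ at the knots, the end derivatives of $S=S[Y]$, and derivatives of orders $1,\dots,r-1$ equal to zero at interior knots. Then $S$ is the complete interpolant of $V$.

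By scaling, $\|V^{(r-1)}\|_{I_j}\le C\Delta_j^{1-r}\delta_j$ on interior cells. By (3.5), the same holds on each end cell with $\delta_j$ replaced by the sum of the $d$ nearest increments. Part i) and (3.3) now give

$$\|S^{(r-1)}\|_{I_k}\le C\Delta_k^{1-r}\sum_j\gamma^{|k-j|}\delta_j .$$

Let $U$ consist of $r-1$ consecutive cells including $I_i$, and let $L$ interpolate $Y$ at their $r$ knots. Rolle's theorem gives

$$\|(S-L)'\|_U\le|U|^{r-2}\|(S-L)^{(r-1)}\|_U .$$

Combine the last two displays with (3.5) and (3.3). ∎

Write $\mu(J)=P_n(J)+\varepsilon$, and note that $\varepsilon\mu\le\hat\sigma^2\le2\varepsilon\mu$.

**Lemma 2.** Let $K$ be accepted with polynomial $q$, and let $B\subset K$ satisfy $|B|\ge a|K|$, where $a>0$. Then

$$|K|\,\|q\|_K+\mu(K)\le C_a\,\mu(B).$$

Proof: By (2.1), $|\int_Jq|\le3\mu(B)$ for $J\subset B$. So (3.1) bounds the first term. For the second, (2.1) gives $P_n(K)\le|K|\|q\|_K+\frac12P_n(K)+4\varepsilon$. ∎

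The interval $K_x=J(x,H(x)/2)$ is accepted. Let $q_x$ be a polynomial satisfying (2.1) on it, and put

$$\nu(x)=\hat\sigma(K_x)/H(x).$$

The next lemma shows that the spline follows this local fit, whatever the data look like elsewhere.

**Lemma 3.** For all $x,y$,

$$\hat\sigma(K_y)\le Ce^{C_1|\Phi(x)-\Phi(y)|}\hat\sigma(K_x). \tag{3.6}$$

Fix $\eta\le 1/(20d)$ so small that

$$e^{(C_1+d+1)\eta}\le\gamma^{-1/2}. \tag{3.7}$$

Then, for all $x$,

$$|\tilde f_n(x)-q_x(x)|\le C\nu(x),\qquad |\tilde f_n(x)|\le C\mu(K_x)/H(x). \tag{3.8}$$

Proof: Suppose that $|\Phi(u)-\Phi(v)|\le1/8$, and put $B=J(u,H(u)/4)$. By (3.2), $B$ lies in both $K_u$ and $K_v$ and has at least one fifth of the length of each. Lemma 2 gives $\hat\sigma(K_v)\le C\hat\sigma(K_u)$, with a constant independent of $\eta$. Iteration proves (3.6).

For $J\subset B$ we also have $|\int_J(q_u-q_v)|\le4\hat\sigma(K_u)$. Hence

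$$\|q_u-q_v\|_B\le C\hat\sigma(K_u)/H(u). \tag{3.9}$$

Let $x\in I_i$, fix $j$, and put $s=\eta(|i-j|+2)$. Join $x$ to $t_j$ by a monotone chain of at most $8s+1$ steps, each changing $\Phi$ by at most $1/8$. For a step from $u$ to $v$, (3.2) shows that $I_j\subset J(u,e^sH(u))$. By (3.1), (3.9) and (3.6),

$$\int_{I_j}|q_u-q_v|\le Ce^{ds}\hat\sigma(K_u)\le Ce^{(d+C_1)s}\hat\sigma(K_x).$$

Moreover $I_j\subset K_{t_j}$, so (2.1) applies to $I_j$ and $q_{t_j}$. Summing along the chain and using (3.7), we obtain

$$\Big|P_n(I_j)-\int_{I_j}q_x\Big|\le Ce^{(C_1+d+1)s}\hat\sigma(K_x)\le C\gamma^{-|i-j|/2}\hat\sigma(K_x).$$

Apply Lemma 1 ii), whose hypothesis follows from (3.7), to $Y(t)=F_n(t)-\int_0^tq_x$. Since $S[Y]'=\tilde f_n-q_x$, this gives the first bound in (3.8). The second follows from Lemma 2 with $B=K=K_x$. ∎

We next bound the effect of deleting the auxiliary knots. The remaining mesh may be very irregular, so only part i) of Lemma 1 is available.

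**Lemma 4.**

i) $\|\hat f_n-\tilde f_n\|_\infty\le C\varepsilon\underline H^{1-r}$.

ii) If $d=3$, then $|\hat f_n(x)-\tilde f_n(x)|\le C\varepsilon^2/(\underline H\,\hat\sigma(K_x))$ for all $x$.

Proof: We may assume that there is an auxiliary knot. Let $t_j$ be one, and let $y$ lie within $d$ cells of it. Then $|\Phi(y)-\Phi(t)|\le(d+1)\eta\le1/15$ for $t\in B_j$. Thus $B_j\subset K_y$ and $|B_j|\ge c|K_y|$. Since $P_n(B_j)=0$, Lemmas 2 and 3 give

$$\mu(K_y)\le C\varepsilon,\qquad |\tilde f_n(y)|\le C\varepsilon/\underline H. \tag{3.10}$$

Expand $\tilde f_n$ in the B-splines of degree $d-1$ on the full mesh. They form a nonnegative partition of unity, and each is supported on at most $d$ cells. Each coefficient is at most $C$ times the maximum of $|\tilde f_n|$ on the corresponding support [3, Chapter XI].

Let $v$ be the sum of those terms whose closed support contains an auxiliary knot, and let $V(t)=\int_0^tv$. By (3.10), (3.1) and (3.3),

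$$\|v\|_\infty\le C\varepsilon/\underline H,\qquad \|V^{(r-1)}\|_\infty\le C\varepsilon\underline H^{1-r}.$$

Let $\mathcal I$ denote complete interpolation on the retained knots. The function $\tilde F_n-V$ is a spline on those knots, so $\mathcal I$ reproduces it. Hence

$$\hat F_n-\tilde F_n=\mathcal IV-V.$$

By Lemma 1 i), the $(r-1)$st derivative of this difference is bounded by $C\varepsilon\underline H^{1-r}$. Its lower derivatives vanish at $0$. This proves i).

Now let $d=3$ and $x\in I_i$. Choose an auxiliary knot $t_j$ with $k=|i-j|$ least. The cells $I_l$ with $|l-i|<k-d$ belong to both meshes, and $v$ vanishes on them. Therefore Lemma 1 i) gives

$$|\hat f_n(x)-\tilde f_n(x)|\le C\theta^k\varepsilon/\underline H .$$

By (3.6), (3.7) and (3.10), $\hat\sigma(K_x)\le C\theta^{-k}\varepsilon$. This proves ii). ∎

We turn to the probability estimates. Let $\sigma(J)=\sqrt{\varepsilon P(J)}+\varepsilon$, and let $\omega(J)$ be the oscillation of $F_n-F$ on $J$.

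**Lemma 5.**

i) There is an event $\Omega$, with $\Pr(\Omega^c)\le32n^{2-8r}$, on which every interval $J$ satisfies
$$|\sqrt{P_n(J)}-\sqrt{P(J)}|\le\sqrt\varepsilon,\qquad |P_n(J)-P(J)|\le\hat\sigma(J),\qquad \tfrac12\sigma(J)\le\hat\sigma(J)\le2\sigma(J).$$

ii) For a fixed interval $J$, $E\,\omega(J)^2\le9P(J)/n$.

iii) If $f\le\Lambda$, then $E\big[(\Lambda+\|\tilde f_n\|_\infty+\|\hat f_n\|_\infty)^21_{\Omega^c}\big]\le C_\Lambda/n$.

Proof: i) Intervals cut out at most $4n^2$ subsets of $2n$ points. By the Vapnik–Chervonenkis relative deviation inequalities [4, Theorem 5.1], each of

$$\sup_J\frac{P(J)-P_n(J)}{\sqrt{P(J)}},\qquad \sup_J\frac{P_n(J)-P(J)}{\sqrt{P_n(J)}}$$

exceeds $\sqrt\varepsilon$ with probability at most $16n^2e^{-n\varepsilon/4}$. Let $\Omega$ be the event that neither does. On it, $|P_n-P|\le\sqrt{\varepsilon\max(P,P_n)}$, and the three assertions follow in turn.

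ii) Let $n_J$ be the number of observations in $J$, and let $D_J$ be their Kolmogorov statistic with respect to the conditional law on $J$. Then

$$\omega(J)\le|P_n(J)-P(J)|+2n_JD_J/n.$$

The inequality $\Pr(D_J>t\mid n_J)\le2e^{-2n_Jt^2}$ of [16] gives $E(D_J^2\mid n_J)\le1/n_J$. Now use Minkowski's inequality.

iii) By Lemmas 3 and 4, both estimates are bounded by $C\underline H^{1-r}$. If $\underline H<t\le h_0$, some interval of length at most $2t$ is not accepted, and so contains at least $4r+1$ observations. Thus

$$\Pr(\underline H<t)\le n^{4r+1}(2\Lambda t)^{4r}.$$

Since $h_0\ge1/n$, integration gives $E\underline H^{4-4r}\le C_\Lambda n^{4r+1}$. By the Cauchy–Schwarz inequality, the expectation in iii) is at most $C_\Lambda n^{3/2-2r}$. ∎

Define the local approximation error

$$\alpha(x,h)=\inf_{q\in\Pi_{d-1}}\|f-q\|_{J(x,h)}.$$

**Lemma 6.** On $\Omega$ the following hold for all $x$, with $\alpha=\alpha(x,h)$.

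i) If $h\le H(x)$, then
$$|\tilde f_n(x)-f(x)|\le C\big[\alpha+\sigma(J(x,h/2))/h+\nu(x)\big].$$

ii) If $H(x)<h\le h_0$ and $J=J(x,\min(h,2H(x)))$, then $\varepsilon\le8\alpha H(x)$ and
$$|\tilde f_n(x)-f(x)|^2+\nu(x)^2\le C\Big[\alpha^2+\frac{\varepsilon\operatorname{osc}_Jf}{H(x)}\Big].$$

Proof: We may assume that $\alpha$ is finite. Let $q$ attain it.

i) For $B\subset J(x,h/2)\subset K_x$, we have $|\int_B(q_x-q)|\le3\hat\sigma(B)+\alpha|B|$. Apply (3.1) to $q_x-q$, and then (3.8).

ii) The interval $J$ is not accepted. So some $B\subset J$ satisfies

$$2\hat\sigma(B)<\Big|P_n(B)-\int_Bq\Big|\le\hat\sigma(B)+\alpha|B|.$$

Hence $\sigma(B)\le2\alpha|B|$. As $H(x)\le|J|\le4H(x)$, this gives $\varepsilon\le8\alpha H(x)$. It also gives $\varepsilon P(B)/|B|^2\le4\alpha^2$. The means of $f$ over $J$ and $B$ differ by at most $\operatorname{osc}_Jf$, so

$$\varepsilon P(J)/|J|^2\le4\alpha^2+\varepsilon\operatorname{osc}_Jf/|J|.$$

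Since $\nu(x)\le8\sigma(J)/|J|$, the bound on $\nu(x)$ follows. Finally, part i) with $H(x)$ in place of $h$ gives $|\tilde f_n(x)-f(x)|\le C(\alpha+\nu(x))$. ∎

We can now state the main results. Let $f^*(x)=\sup_{h>0}P(J(x,h))/h$, which is at most $2\sup f$, and put

$$R_n(x)=\inf_{0<h\le h_0}\Big\{\alpha(x,h)+\sqrt{\frac{\varepsilon f^*(x)}h}+\frac\varepsilon h\Big\}.$$

**Theorem 1.** Let $f$ be any density on $[0,1]$. With probability at least $1-32n^{2-8r}$, the following hold for all $x\in[0,1]$, with $C$ depending only on $d$.

i) $|\tilde f_n(x)-f(x)|\le CR_n(x)$.

ii) If $d=3$, $f\le\Lambda$ and $f(x)>0$, then $|\hat f_n(x)-f(x)|\le C\Lambda R_n(x)/f(x)$.

Proof: Work on $\Omega$. We show that

$$|\tilde f_n(x)-f(x)|+\nu(x)\le CR_n(x). \tag{3.11}$$

The function $b(h)=\sqrt{\varepsilon f^*(x)/h}+\varepsilon/h$ is decreasing and bounds $\sigma(J(x,h))/h$. Fix $h\le h_0$ with $\alpha=\alpha(x,h)$ finite. It suffices to bound the left side of (3.11) by $C(\alpha+b(h))$.

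If $h\le H(x)$, then $\nu(x)\le2b(H(x))\le2b(h)$, and Lemma 6 i) applies.

If $h>H(x)$, let $q$ attain $\alpha$. By (3.1), $\|q\|_{J(x,h)}\le C(f^*(x)+\alpha)$. Hence the interval $J$ of Lemma 6 ii) satisfies

$$\operatorname{osc}_Jf\le2\alpha+CH(x)(f^*(x)+\alpha)/h.$$

Since $\varepsilon/h\le\varepsilon/H(x)\le8\alpha$, the bound in that lemma is at most $C(\alpha^2+\varepsilon f^*(x)/h)$. This proves (3.11), and hence i).

For ii), note that an interval with $P(K)\le\varepsilon$ has $P_n(K)\le4\varepsilon$ and is accepted. Thus $\underline H\ge\varepsilon/(2\Lambda)$, and Lemma 4 ii) gives

$$|\hat f_n(x)-\tilde f_n(x)|\le C\Lambda\varepsilon/\hat\sigma(K_x).$$

By (3.8) and (3.11), $f(x)\le CR_n(x)+C\mu(K_x)/H(x)$. Using $\varepsilon\le\hat\sigma$ and $\varepsilon\mu\le\hat\sigma^2$, we get

$$f(x)\,\varepsilon/\hat\sigma(K_x)\le CR_n(x)+C\nu(x)\le CR_n(x).$$

Together with i), this proves ii). ∎

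For example, let $h_0=1$, let $f$ be bounded, and suppose only that $|f(y)-q(y)|\le L|y-x|^s$ for all $y$, for some $q\in\Pi_{d-1}$ and $s>0$. Theorem 1 and Lemma 5 iii) show that $\tilde f_n(x)$ has mean square error $O((\log n/n)^{2s/(2s+1)})$. The same is true of the cubic $\hat f_n(x)$ if $f(x)>0$. The value of $s$ need not be known, and $f$ may jump or vanish elsewhere.

From now on constants may also depend on $m,p,M$, and on $\lambda$ when it occurs. Let $f\in W_p^{(m)}(M)$, and let $T_x$ be its Taylor polynomial of degree $m-1$ at $x$. Hölder's inequality gives $|f(y)-T_x(y)|\le M|y-x|^\beta$. Hence $\|T_x\|_1\le1+M$, and so $f,\dots,f^{(m-1)}$ are bounded by a constant. In particular,

$$f\le C,\qquad |f(y)-f(x)|\le C|y-x|^{\min(\beta,1)},\qquad |f(y)-T_x(y)|\le C|y-x|^\beta. \tag{3.12}$$

If $\beta\le d$, then either $m\le d$ or $(m,p)=(d+1,1)$. In the latter case the term of degree $d$ may be dropped from $T_x$ without affecting (3.12). So when $\beta\le d$ we may take $T_x\in\Pi_{d-1}$, and $\alpha(x,h)\le Ch^\beta$.

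**Theorem 2.** Let $0<\beta\le d$ and $f\in W_p^{(m)}(M)$. Let $g_n=\tilde f_n$, or let $g_n=\hat f_n$ and assume one of the following: $d=3$; $\beta\ge d-2$; or $f\ge\lambda>0$ on $[0,1]$. There are $D$ and $n_0$, depending only on $d,m,p,M$ (and on $\lambda$ in the last case), such that for $n\ge n_0$:

i) If $h_0=n^{-1/(2\beta+1)}$, then
$$\sup_{0\le x\le1}E(g_n(x)-f(x))^2\le Dn^{-\phi}.$$

ii) If $h_0=1$, then
$$E\|g_n-f\|_\infty^2\le D(\log n/n)^\phi.$$

iii) If $h_0=1$ and $2\le m\le d$, then
$$E\|g_n-f\|_2^2\le D(\log n/n)^{2m/(2m+1)}.$$

Proof: By Lemma 5 iii), the event $\Omega^c$ is negligible in all three bounds.

We first reduce to $\tilde f_n$. On $\Omega$, if $H(x)<h_0$, Lemma 6 ii) with $h=\min(h_0,2H(x))$ gives $\varepsilon\le CH(x)^{\beta+1}$. Hence $\underline H\ge c\varepsilon^{1/(\beta+1)}$ for either choice of $h_0$. By Lemma 4 i),

$$\|\hat f_n-\tilde f_n\|_\infty\le C\varepsilon^{1-(r-1)/(\beta+1)}.$$

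If $\beta\ge d-2$, the exponent is at least $1/2$, which suffices for all three bounds. If $d=3$ and $\beta<1$, it equals $\beta/(\beta+1)>\phi/2$. This suffices for i) and ii), and iii) does not arise.

If $f\ge\lambda$, then $P(B_j)\ge c\lambda\underline H>\varepsilon$ for large $n$. On $\Omega$ every $B_j$ then contains an observation, and $\hat f_n=\tilde f_n$.

i) On $\Omega\cap\{H(x)<h_0\}$, use Lemma 6 ii) with $h=h_0$. If $\beta\le1$, then

$$\varepsilon\operatorname{osc}_Jf/H(x)\le8\alpha\operatorname{osc}_Jf\le Ch_0^{2\beta}.$$

If $\beta>1$, the same quantity is at most $C\varepsilon\le Ch_0^{2\beta}$. So the squared error on this event is at most $Cn^{-\phi}$.

On $\{H(x)=h_0\}$, apply Lemma 1 ii) to $Y(t)=F_n(t)-\int_0^tT_x$. Let $x\in I_i$. Since $H\le h_0$, (3.3) shows that the cells with $|i-j|=k$ lie in the nonrandom interval $J_k=J(x,(k+1)h_0)$. Thus, on this event,

$$|\tilde f_n(x)-f(x)|\le\frac C{h_0}\sum_{k\ge0}\gamma^k\Big[((k+1)h_0)^{\beta+1}+\omega(J_k)\Big].$$

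By Lemma 5 ii) and Minkowski's inequality, the right side has second moment at most $C(h_0^{2\beta}+1/(nh_0))\le Cn^{-\phi}$.

ii) Take $h=\varepsilon^{1/(2\beta+1)}$ in Theorem 1 i).

iii) Put $G(x)=1+\sup_hh^{-1}\int_{J(x,h)}|f^{(m)}|$. Taylor's formula gives $\alpha(x,h)\le h^mG(x)$. Where $G(x)$ is finite, take $h=(\varepsilon/G(x)^2)^{1/(2m+1)}$. If $h\ge\varepsilon$, then

$$R_n(x)^2\le C\varepsilon/h=C\varepsilon^{2m/(2m+1)}G(x)^{2/(2m+1)}.$$

If $h<\varepsilon$, the same bound holds because $R_n(x)\le C$. The Hardy–Littlewood inequality gives $|\{G>t\}|\le C/t$. Since $2/(2m+1)<1$, it follows that $\int G^{2/(2m+1)}\le C$. ∎

The degree can also be left to the data. Below, a superscript indicates the degree.

**Corollary.** Fix an odd $\bar d\ge3$ and take $h_0=1$. Let $\hat d\in\{3,5,\dots,\bar d\}$ minimize $\|\hat f_n^{[d]}-\tilde f_n^{[\bar d]}\|_\infty$. For every $m,p,M$ with $0<\beta\le\bar d$,

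$$\sup_{f\in W_p^{(m)}(M)}E\|\hat f_n^{[\hat d]}-f\|_\infty^2=O\big((\log n/n)^\phi\big).$$

Proof: Let $d$ be the least odd integer $\ge\max(3,\beta)$. Then $d=3$ or $\beta>d-2$. By the triangle inequality,

$$\|\hat f_n^{[\hat d]}-f\|_\infty\le\|\hat f_n^{[d]}-f\|_\infty+2\|\tilde f_n^{[\bar d]}-f\|_\infty.$$

Theorem 2 ii) applies to both terms. ∎

**Remark.** We recall two known lower bounds for comparison. Let $\chi\ne0$ be smooth, supported in $(0,1)$, with integral zero. Put $\chi_j(x)=ah^\beta\chi(x/h-j)$ for $0\le j<\lfloor1/h\rfloor$. For small $a$, all the densities $1\pm\chi_j$ lie in $W_p^{(m)}(M)$.

Take $h=(\log n/n)^{1/(2\beta+1)}$. The corresponding sample laws are within Kullback–Leibler divergence $Ca^2\log n$ of the uniform one. Fano's lemma then shows, as in [11], that no estimate improves the rate in the Corollary.

Next, following [6], consider a linear estimate $n^{-1}\sum_iT(X_i,\cdot)$ of the observations $X_i$, with mean $\mathsf Tf$. A histospline with fixed knots and linear end conditions has this form. If $\|\mathsf T\chi_j\|_2\le\frac12\|\chi_j\|_2$ for some $j$, the integrated squared bias at one of $1\pm\chi_j$ is at least $ch^{2\beta+1}$. Otherwise, by Bessel's inequality, the integrated variance at the uniform density is at least $c/(nh)$.

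With $h=n^{-1/(2\beta+2)}$, the worst-case integrated mean square error is therefore at least $cn^{-(2\beta+1)/(2\beta+2)}$. For $p<2$, this exceeds the bound of Theorem 2 iii) by a power of $n$.

## 4. The Degree of the Spline

We first show that the condition $\beta\le d$ cannot be avoided by any choice of knots, even one made with knowledge of $f$. The tolerance $1/n$ in the statement covers the normalization of $F_n$ used in [20].

**Theorem 3.** Let $d\ge1$ be any integer, and let $f(x)=\frac12+\frac{d+1}2x^d$. Let $G_n$ be any random continuous piecewise polynomial of degree at most $d$, with finitely many knots, such that $|G_n-F_n|\le1/n$ at each knot. For large $n$,

$$\int_0^1E(G_n'(x)-f(x))^2dx\ge c\,n^{-2d/(2d+1)},$$

where $c>0$ depends only on $d$. In particular, if $\beta>d$, no such estimate satisfies (1.1) uniformly in $x$, even over densities bounded below by $1/2$.

Proof: Put $\delta=n^{-1/(2d+1)}$, so that $\sqrt{\delta/n}=\delta^{d+1}$. Take $\lfloor1/(3\delta)\rfloor$ nonoverlapping blocks, each made of three consecutive intervals $A_1,A_2,A_3$ of length $\delta$. For one block let

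$$Z=\inf_{u\in A_1,\ v\in A_3}|(F_n-F)(v)-(F_n-F)(u)|.$$

We claim that $\Pr(Z\ge2\delta^{d+1})\ge c$ for large $n$, uniformly over the blocks. By the strong approximation of [13], on a suitable probability space there is a Brownian motion $\mathcal B$ such that, uniformly in $t$,

$$(F_n-F)(t)=n^{-1/2}\big[\mathcal B(F(t))-F(t)\mathcal B(1)\big]+O_P(\log n/n).$$

The remainder, and the oscillation over a block of the term containing $\mathcal B(1)$, are $o_P(\sqrt{\delta/n})$.

Consider the event that $\mathcal B\circ F$ increases by more than $5\sqrt\delta$ over $A_2$ and oscillates by less than $\sqrt\delta$ on each of $A_1$ and $A_3$. Each $P(A_i)$ lies between $\delta/2$ and $(d+2)\delta/2$. By scaling and independence of increments, the event has probability bounded below. This proves the claim.

If $A_1$ or $A_3$ contains no knot, then $G_n'\in\Pi_{d-1}$ there. Since $f$ has exact degree $d$, the integral of $|G_n'-f|$ over that interval is at least $c\delta^{d+1}$. Otherwise there are knots $u\in A_1$ and $v\in A_3$, and

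$$\int_u^v|G_n'-f|\ge Z-2/n.$$

Thus each block contributes at least $c\delta^{d+1}$ to $E\|G_n'-f\|_1$, and the total is at least $c\delta^d$. The Cauchy–Schwarz inequality gives the stated bound.

If $\beta>d$, then $m>d$, so $f\in W_p^{(m)}(M)$. Also $\phi>2d/(2d+1)$, which proves the last assertion. ∎

The situation at a single point is different. It is classical that equal spacing gains one order of accuracy for the derivative of a cubic spline at a knot [12]. We show that suitable unequal spacings gain any number of orders.

For an increasing sequence $(\tau_j)_{j\in\mathbb Z}$ with spacings $\ell_j=\tau_{j+1}-\tau_j$, define the symmetric tridiagonal operator

$$(Az)_j=\frac{z_{j-1}+2z_j}{\ell_{j-1}}+\frac{2z_j+z_{j+1}}{\ell_j}.$$

A $C^1$ piecewise cubic with slopes $s_j$ at the knots and difference quotients $y_j$ over the cells is $C^2$ at $\tau_j$ exactly when

$$(As)_j=3(y_{j-1}/\ell_{j-1}+y_j/\ell_j); \tag{4.1}$$

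see [3, Chapter IV].

**Lemma 7.** For every integer $k\ge1$ there are knots with $\tau_{-j}=-\tau_j$ and $\ell_j=1$ for all large $|j|$, and numbers $z_j=z_{-j}$ with $|z_j|\le2^{-|j|}$, such that:

i) $(Az)_j=0$ for $j\ne0$, and $\kappa=(Az)_0>0$.

ii) The weights $w_j=3(z_j+z_{j+1})/(\kappa\ell_j)$ satisfy
$$\sum_j\frac{w_j}{\ell_j}\int_{\tau_j}^{\tau_{j+1}}q=q(0)\qquad\text{for all }q\in\Pi_{k+2}.$$

Proof: Let $\Gamma\ge2$ and $u=(u_0,\dots,u_{k-1})\in[-\frac12,\frac12]^k$. On the positive axis take

$$\ell_{3i}=\Gamma^i\quad(0\le i\le k),\qquad \ell_{3i+1}=\ell_{3i+2}=\Gamma^{u_i-2}\quad(0\le i<k),$$

and $\ell_j=1$ for $j>3k$. Put $a_j=\ell_j/(\ell_{j-1}+\ell_j)$. Let $\rho_j=2-\sqrt3$ for $j\ge3k+2$, and define the other $\rho_j$, $j\ge1$, backwards by

$$\rho_j=\frac{a_j}{2-(1-a_j)\rho_{j+1}}.$$

This relation then holds for all $j\ge1$. By induction, $a_j/2\le\rho_j\le\min(a_j,\frac12)$.

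Set $z_0=1$ and $z_j=-\rho_jz_{j-1}$ for $j\ge1$, and extend by symmetry. The recursion is equivalent to $(Az)_j=0$, and $\kappa=4+2z_1\ge3$. This proves i).

Let $\psi$ be the piecewise cubic on $[0,\infty)$ which vanishes at the knots and has slopes $z_j$ there:

$$\psi(\tau_j+\ell_jv)=z_j\ell_j\,v(1-v)(1-v+\rho_{j+1}v),\qquad0\le v\le1. \tag{4.2}$$

It is $C^2$ by (4.1), and it decays exponentially with its derivatives. Direct calculation gives $\psi''(0)=-\kappa$, and $\psi'''=2\kappa w_j/\ell_j$ on the $j$th cell. Let $q_e$ be the even part of $q$. By symmetry and three integrations by parts, the sum in ii) equals

$$\frac1\kappa\int_0^\infty\psi'''q_e=q(0)-\frac1\kappa\int_0^\infty\psi\,q_e'''.$$

It therefore suffices to choose $u$ so that

$$\mathcal M_b(u)=\int_0^\infty\psi(t)\,t^b\,dt=0,\qquad b=0,\dots,k-1.$$

These moments are continuous in $u$. In the estimates that follow, implied constants depend only on $k$.

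By (4.2), the $j$th cell contributes to $\mathcal M_b$ a term of sign $(-1)^j$ and of size comparable to $|z_j|\ell_j^2\tau_{j+1}^b$. Let $Q_i$ be the size of the contribution of cell $3i$. Then $Q_i\asymp|z_{3i}|\Gamma^{i(b+2)}$. For $i<k$ we have $\rho_{3i+1}\asymp\Gamma^{u_i-i-2}$ and $\rho_{3i+2}\asymp\rho_{3i+3}\asymp1$. Hence

$$Q_{i+1}/Q_i\asymp\Gamma^{\,b-i+u_i}. \tag{4.3}$$

The two short cells following cell $3i$ contribute $O(Q_i/\Gamma)$. The cells beyond $3k$ contribute at most

$$C|z_{3k}|\sum_{l\ge1}2^{-l}(\Gamma^k+l)^b=O(Q_k/\Gamma).$$

The exponent in (4.3) is at least $1/2$ for $i<b$, and at most $-1/2$ for $i>b$. Fix $\Gamma$ sufficiently large. On the face $u_b=-\frac12$, the term $Q_b$ exceeds all the others combined, so $\mathcal M_b$ has sign $(-1)^b$. On the face $u_b=\frac12$, the term $Q_{b+1}$ dominates, and the sign is $(-1)^{b+1}$.

The Poincaré–Miranda theorem states that $k$ continuous functions on a $k$-cube, each having opposite signs on its own pair of opposite faces, have a common zero. This gives the required $u$. ∎

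Fix $x\in(0,1)$, and take the knots of Lemma 7 with $k=m$. Put $h=n^{-1/(2\beta+1)}$ and $N=\lceil\log^2n\rceil$. For $|j|\le N$, let $t_j$ be the observation nearest to $x+h\tau_j$. If

$$|t_j-x-h\tau_j|\le h^{1+\beta}\quad\text{for all }|j|\le N, \tag{4.4}$$

use these order statistics as interior knots. Otherwise use no interior knots. Let $S_n$ be the cubic spline which interpolates $F_n$ at its knots and at $0$ and $1$, with both end slopes equal to $1$.

**Theorem 4.** Let $m\ge1$, $1\le p\le\infty$, $\beta>0$, $\lambda>0$ and $x\in(0,1)$. For all sufficiently large $n$,

$$\sup\big\{E(S_n'(x)-f(x))^2:\ f\in W_p^{(m)}(M),\ f(x)\ge\lambda\big\}\le Dn^{-\phi}.$$

Proof: For large $n$, all cells have length at least $ch$. Let $y_j$ be the difference quotients of $F_n$ over the cells, and let $s_j=S_n'(t_j)$. Diagonal dominance in the equations (4.1) for the actual mesh gives $\max|s_j|\le\max(1,3\max y_j)$. Therefore

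$$\|S_n'\|_\infty\le C(1+\max y_j)\le C/h.$$

So the complement of the event $\Omega$ of Lemma 5, taken with $r=2$, contributes $O(1/n)$ to the risk.

Work on $\Omega$. By (3.12), $f\ge\lambda/2$ in a fixed neighborhood of $x$. For large $n$ we have $\lambda h^{1+\beta}>\varepsilon$, so (4.4) holds. Since $P_n\le2P+2\varepsilon$, the $y_j$ and $S_n'$ are bounded by a constant. By (3.1), $\|S_n''\|_\infty\le C/h$, and hence $S_n'(x)=s_0+O(h^\beta)$.

By (4.4), $(t_{j+1}-t_j)/h=\ell_j+O(h^\beta)$. Thus, for $|j|<N$, equation (4.1) holds with the spacings $\ell_j$ up to an error $O(h^\beta)$. Multiply it by $z_j$ and sum over $|j|<N$. The symmetry of $A$ and Lemma 7 i) give

$$S_n'(x)=\sum_{j=-N}^{N-1}w_jy_j+O(h^\beta+2^{-N}). \tag{4.5}$$

Let $\bar T_j$ be the mean, over $[x+h\tau_j,\,x+h\tau_{j+1}]$, of the Taylor polynomial $T_x$ of degree $m-1$. By Lemma 7 ii), $\sum_{j\in\mathbb Z}w_j\bar T_j=f(x)$. Since $|w_j|\le C2^{-|j|}$, the terms outside the range of (4.5) contribute $O(N^m2^{-N})=o(h^\beta)$.

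Within that range, (3.12) and (4.4) give

$$|y_j-\bar T_j|\le C(1+|j|)^\beta h^\beta+\frac Ch\,\omega\big(J(x,C(1+|j|)h)\big).$$

Insert this in (4.5). Lemma 5 ii) and Minkowski's inequality bound the mean square error by $C(h^{2\beta}+1/(nh))\le Dn^{-\phi}$. ∎
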